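# The Sharp Decay Condition for Maximal Response-Based Local Identification of Overcomplete Dictionaries

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines, up to absolute constants, how much coefficient decay the maximal response criterion (MRC) needs to locally identify an arbitrary $m\times p$ dictionary of coherence $\mu$. Earlier guarantees need a gap of order $\mu\sqrt{\log p}$ after the $S$-th largest coefficient. It is shown that a gap of order $\mu\sqrt{\log L}$ suffices, where $L$ is the largest of the upper frame bound, the ratio $p/S$, and the dynamic range. For incoherent, well-conditioned dictionaries, this raises the sparsity level from $m/\log p$ to $m/\log(p/S)$, which is linear in $m$ at bounded redundancy. The dictionary need not be tight, noise is allowed, and the error in every atom is exponentially small. Examples show that neither the decay condition nor the error bound can be improved in general.**

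## I. Introduction

Dictionary learning seeks a collection of atoms in which given signals have sparse representations. A basic test of a learning criterion is local identifiability: when the signals come from a known dictionary, the criterion should have a local optimum at or near it.

Sparsity proportional to the dimension is understood for several criteria when the dictionary is square [1], [2]. For overcomplete dictionaries, linear or nearly linear sparsity has been reached by sum-of-squares methods [3], by $\ell_4$ maximization for tight frames [4], and by spectral methods [5].

This paper concerns the *maximal response criterion* (MRC) of Schnass [6], which underlies the iterative thresholding and K-means algorithms [7]. It is proved in [6] that the generating dictionary is a local maximum for $S=\mathcal O(\mu^{-1})$, and is exponentially close to one for $S=\mathcal O(\mu^{-2}/\log p)$. Shakeri and Bajwa [8, Theorem 1] state that it is an exact local maximum in the larger range, given a coefficient gap of $26\mu\sqrt{\log p}$ and a bound on the average coherence. Later analyses of thresholding-based learning [9], [10] enlarge the region of convergence but keep the factor $\log p$. That factor arises because thresholding is required to recover the entire support of most signals.

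We remove this requirement. Our main result replaces $\log p$ by a quantity that need not grow with the dimension, for every dictionary and with no assumption on average coherence. A second result shows that the new condition and the resulting error are optimal up to constants. Like [6, Theorem 3], our result places the local maximum near the dictionary. This is unavoidable: we show by example that the exact statement in [8] fails at $S=\sqrt m$. The proofs use a variational formula for sums of order statistics [11], a stopping argument of Kahane [12], and the spectral gap of random transpositions [13].

*Notational Convention:* Matrices and vectors are set in bold, $[p]=\{1,\dots,p\}$, and $a_+=\max\{a,0\}$. The set of $m\times p$ matrices with unit-norm columns is $\mathcal D$, with distance $d(\mathbf D,\boldsymbol\Psi)=\max_k\|\mathbf d_k-\boldsymbol\psi_k\|_2$. For the generating dictionary $\mathbf D$ we put $\mathbf G=\mathbf D^T\mathbf D-\mathbf I$, $\mu=\max_{j,k}|G_{kj}|$, $\nu=\frac1{p-1}\max_k|\sum_jG_{kj}|$, and $B=\|\mathbf D\|_2^2$. The entrywise product is $\odot$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants.

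## II. System Model

Observations have the form
$$\mathbf y=\mathbf D\mathbf x+\mathbf n,\qquad x_k=q_kc_{\pi(k)},\tag{1}$$
where $\mathbf D\in\mathcal D$ and $\mathbf c$ is a fixed unit vector with $c_1\ge\dots\ge c_p\ge0$. The permutation $\pi$ and the signs $\mathbf q$ are uniform, $\mathbf n\sim\mathcal N(0,\sigma^2\mathbf I)$, and all three are independent. The case $\sigma=0$ is the setting of [8].

Fix $1\le S\le p/2$. We call $\pi(k)$ the *rank* of atom $k$, and call the atom *active* if $\pi(k)\le S$. The sequence $\mathbf c$ is *flat* if $c_1=\dots=c_S=S^{-1/2}$. The asymptotic MRC maximizes
$$F(\boldsymbol\Psi)=\mathbb E\max_{|\mathcal I|=S}\|\boldsymbol\Psi_{\mathcal I}^T\mathbf y\|_1\tag{2}$$
over $\boldsymbol\Psi\in\mathcal D$. Our results involve the parameters
$$\beta=c_S-c_{S+1}>0,\qquad L=\max\{B,\ p/S,\ c_1/\beta\}\ge2,\tag{3}$$
and a weighted coherence
$$\mu_{\mathbf c}=\max\Big\{\mu^2,\ \max_{k,\pi}\Big(\sum_jc_{\pi(j)}^2G_{kj}^2\Big)^{1/2}\Big\}\le\mu.\tag{4}$$

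## III. Asymptotic Identifiability Results

We first give the sufficient condition. By (4), it remains valid with $\mu$ in place of $\mu_{\mathbf c}$.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Suppose the observations follow* (1) *and, for some $\tau\ge C\sqrt{\log L}$,*
$$c_S\ge c_{S+1}+\tau\sqrt{\mu_{\mathbf c}^2+\sigma^2}.\tag{5}$$
*Let $\boldsymbol\Psi$ be any maximizer of $F$ over $\{\boldsymbol\Psi\in\mathcal D: d(\mathbf D,\boldsymbol\Psi)\le r\}$, where*
$$r=\frac{\beta}{C\min\{1,c_1\sqrt B\}\sqrt{\log L}}.\tag{6}$$
*Then*
$$d(\mathbf D,\boldsymbol\Psi)\le e^{-\tau^2/C}<r.\tag{7}$$
*In particular, $\boldsymbol\Psi$ is a local maximum of* (2).

*Outline of Proof:* Comparing $F(\boldsymbol\Psi)$ with $F(\mathbf D)$ bounds the number of atoms whose responses are far from their coefficients. There may be many such atoms in every signal, and we must rule out that they repeatedly displace one particular atom. We show that they are greatly outnumbered by atoms with rank near $S$ whose responses have moved slightly into the gap. These borderline atoms absorb the selection errors. Since ranks are uniform, each fixed atom is rarely borderline, and optimality in that atom alone gives (7).

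We begin with some preparation. Put $R_k=\langle\boldsymbol\psi_k,\mathbf y\rangle$, and let $T_k$ be the $S$-th largest of the numbers $|R_j|$, $j\ne k$. For every $t$,
$$\max_{|\mathcal I|=S}\sum_{j\in\mathcal I}|R_j|\le St+\sum_j(|R_j|-t)_+,\tag{8}$$
which is one half of the formula in [11]. Also, for every $k$,
$$\max_{|\mathcal I|=S}\sum_{j\in\mathcal I}|R_j|=\max_{|\mathcal I|=S,\,k\notin\mathcal I}\sum_{j\in\mathcal I}|R_j|+(|R_k|-T_k)_+.\tag{9}$$

Condition (5) gives $\mu^2\le\beta\le S^{-1/2}$. Since $F$ is homogeneous in $\mathbf y$, we now divide $\mathbf c$ and $\mathbf n$ by $\beta$, keeping the value of $r$. In these units,
$$c_S-c_{S+1}=1,\quad c_1\le L,\quad\sigma\le1,\quad\mu\le(L/p)^{1/4},\quad\gamma:=\frac1p\sum_{i\le S}c_i\ge\frac1L.\tag{10}$$
Write $\varepsilon_k=\|\boldsymbol\psi_k-\mathbf d_k\|_2\le r\le 1$ and $R_k=x_k+N_k+V_k$, where
$$N_k=(\mathbf G\mathbf x)_k+\langle\mathbf d_k,\mathbf n\rangle,\qquad V_k=\langle\boldsymbol\psi_k-\mathbf d_k,\mathbf y\rangle.$$
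Given $\pi$, the variable $N_k$ is a Rademacher sum plus an independent Gaussian, with total variance at most $\tau^{-2}$. Define
$$M(u)=\sum_k\mathbb P\{|N_k|>u\},\qquad M_0=M(1/8),\qquad\eta=e^{-\tau^2/5000}.$$
Since $\eta\le L^{-C^2/5000}$, a large $C$ makes $1/\eta$ exceed any fixed power of $L$, and hence any absolute constant. We use this freely. The next two lemmas are proved in the appendix.

**Lemma 1.** *For all $u,s\ge0$, we have $M(u+s)\le4e^{-s^2\tau^2/2}M(u)$.*

**Lemma 2.** *Suppose $M_0\ge\eta^{-10}$. Fix a sign $\varsigma$ and a set $\mathcal J$ of $\lceil\eta p\rceil$ ranks, and let $U=\#\{k:\pi(k)\in\mathcal J,\ \varsigma q_kN_k>1/16\}$. Then $\mathbb P\{U\le\eta M_0/4\}\le\eta$.*

*Proof of Theorem 1.* Given $\pi$, the variable $V_k$ is also a Rademacher sum plus a Gaussian. In the original units its variance is at most $\varepsilon_k^2(\min\{1,c_1^2B\}+\sigma^2)\le2\varepsilon_k^2\min\{1,c_1^2B\}$. In the present units it is therefore at most $2L^3\varepsilon_k^2$, and by (6) at most $2/(C^2\log L)$. Use each bound on half of the exponent in the subgaussian tail estimate, together with $e^{-z}\le2z^{-2}$. For large $C$ this gives
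$$\mathbb P\{|V_k|>u\}\le L^{-40}\varepsilon_k^4(50u)^{-4},\qquad u\ge1/50.\tag{11}$$
Let $A_k$ indicate that atom $k$ is active. Then $\mathbb E[A_kq_k\mathbf y]=\gamma\mathbf d_k$, so $\mathbb E[A_kq_kR_k]=\gamma(1-\varepsilon_k^2/2)$.

*Step 1: Counting large deviations.* Take $t=c_{S+1}+1/2$. We have
$$(|R_k|-t)_+\le A_k(q_kR_k-t)+2\big(|R_k-x_k|-\tfrac12\big)_+.\tag{12}$$
For inactive $k$ this follows from $|x_k|\le t-1/2$. For active $k$, the left side exceeds $q_kR_k-t$ by at most $2(t-q_kR_k)_+$, and $q_kx_k\ge t+1/2$.

Selecting the active atoms shows that $F(\mathbf D)\ge p\gamma$. Since $F(\boldsymbol\Psi)\ge F(\mathbf D)$, (8) and (12) yield
$$\frac\gamma2\sum_k\varepsilon_k^2\le2\int_{1/4}^\infty M(u)\,du+2\sum_k\mathbb E\big(|V_k|-\tfrac14\big)_+.$$
By (11), the last term is at most $\frac\gamma4\sum_k\varepsilon_k^2$. Lemma 1 with $u=1/8$ then gives $\sum_k\varepsilon_k^2\lesssim Le^{-\tau^2/128}M_0$.

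Call $j$ *bad* if $|N_j|>1/4$ or $|V_j|>1/50$, and *good* otherwise. A good index satisfies $|R_j-x_j|<1/2$. Because $e^{-\tau^2/128}\le\eta^{39}$, the number $Z$ of bad indices obeys
$$\mathbb EZ\le M(1/4)+\sum_k\varepsilon_k^2\le\eta^{11}M_0.\tag{13}$$

*Step 2: Each atom is usually classified correctly.* Let $\mathcal E_k$ be the event that either $k$ is active and $q_kR_k\ge T_k$, or $k$ is inactive and $|R_k|\le T_k$. We claim that
$$\mathbb P(\mathcal E_k^c)\le9\eta+L^{-40}\varepsilon_k^4.\tag{14}$$
If $M_0<\eta^{-10}$, then (13) gives $Z=0$ with probability at least $1-\eta$, and $Z=0$ implies $\mathcal E_k$.

Suppose instead that $M_0\ge\eta^{-10}$. Then $p\ge\eta^{-10}$, so $\ell=\lceil\eta p\rceil$ satisfies $\ell\le2\eta p\le S$. Define
$$U_+=\#\{j:S-\ell<\pi(j)\le S,\ q_jN_j<-\tfrac1{16}\},\qquad t_+=c_{S-\ell+1}-\tfrac1{25},$$
$$U_-=\#\{j:S<\pi(j)\le S+\ell,\ q_jN_j>\tfrac1{16}\},\qquad t_-=c_{S+\ell}+\tfrac1{25}.$$
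By Lemma 2, (13) and Markov's inequality, $Z<\min\{U_+,U_-\}$ except with probability $3\eta$. Assume this event, and note that $\frac1{16}-\frac1{50}>\frac1{25}$.

A good index that is inactive or counted in $U_+$ has $|R_j|<t_+$. Hence at most $S-U_++Z<S$ indices have $|R_j|\ge t_+$. A good index that is active or counted in $U_-$ has $|R_j|>t_-$. Hence at least $S+U_--Z\ge S+1$ indices have $|R_j|>t_-$. It follows that $t_-<T_k<t_+$.

Suppose in addition that $\pi(k)\notin(S-\ell,S+\ell]$ and $|N_k|,|V_k|\le1/50$. Then $q_kR_k\ge t_+$ if $k$ is active, and $|R_k|\le t_-$ otherwise, so $\mathcal E_k$ holds. These three additional conditions fail with probabilities at most $4\eta$, $2\eta$ and $L^{-40}\varepsilon_k^4$, respectively. This proves (14).

*Step 3: Optimality in one atom.* Replacing $\boldsymbol\psi_k$ by $\mathbf d_k$ keeps the dictionary in the ball and does not change $T_k$. By (9),
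$$\mathbb E(|R_k|-T_k)_+\ge\mathbb E(|\langle\mathbf d_k,\mathbf y\rangle|-T_k)_+\ge\gamma-\mathbb E[A_kT_k].$$
On $\mathcal E_k$ we have $(|R_k|-T_k)_+=A_k(q_kR_k-T_k)$. Therefore
$$\mathbb E(|R_k|-T_k)_+\le\gamma(1-\varepsilon_k^2/2)-\mathbb E[A_kT_k]+\mathbb E\big[(2|R_k|+T_k)1_{\mathcal E_k^c}\big].$$
Now $\mathbb ER_j^2\le2L^3$ for all $j$, and $\mathbb ET_k^2\le S^{-1}\sum_j\mathbb ER_j^2\le2L^4$. The Cauchy–Schwarz inequality and (14) give
$$\varepsilon_k^2\le10L^3\big(3\sqrt\eta+L^{-20}\varepsilon_k^2\big).$$
Thus $\varepsilon_k\le\eta^{1/5}\le e^{-\tau^2/C}$ for large $C$. Finally, $e^{-\tau^2/C}\le L^{-C}<1/(CL^2)\le r$. □

The next result shows that the factor $\sqrt{\log L}$ and the exponent in (7) have the right order. This holds even without noise, and for dictionaries whose coherence and frame bound are of optimal order.

**Theorem 2.** *There is an absolute constant $C'$ with the following property. Let $\tau\ge1$ and $\Lambda\ge C'\tau^2$. There are models* (1) *with arbitrarily large $m<p$, flat $\mathbf c$, $\sigma=0$, and*
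$$\mu\lesssim m^{-1/2},\quad B\lesssim p/m,\quad m/S\asymp\tau^2,\quad\beta\ge\tau\mu,\quad\Lambda/4\le L=p/S\le\Lambda,$$
*in which every local maximum $\boldsymbol\Psi$ of $F$ satisfies $d(\mathbf D,\boldsymbol\Psi)\ge e^{-C'\tau^2}$. If $\tau^2\le(\log\Lambda)/C'$, then every local maximum satisfies $d(\mathbf D,\boldsymbol\Psi)\ge1/C'$.*

We again rescale so that $\beta=1$, that is, $x_k\in\{0,\pm1\}$. For $\theta\in(0,1/2]$, let $\xi$ take each of the values $\pm1$ with probability $\theta/2$, and the value $0$ otherwise. Let $\zeta$ be an independent standard Gaussian. Denote by $v(\omega)$ the mean of the upper $\theta$-fraction of the law of $|\xi+\omega\zeta|$. The following lemma is also proved in the appendix.

**Lemma 3.** *Consider a sequence of noiseless models with flat coefficients, bounded $B$, $\mu\to0$, $S/p\to\theta$, and $\theta\sum_jG_{kj}^2\to\omega^2>0$ uniformly in $k$. Then $F(\mathbf D)/S\to v(\omega)$. Moreover,*
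$$v(\omega)\gtrsim\omega\sqrt{\log(1/\theta)},\qquad v(\omega)-1\lesssim\omega\sqrt{\log(1/\theta)},\tag{15}$$
$$\mathbb P\{\omega|\zeta|>2\}\le v(\omega)-1\le4\omega^2\theta^{-1}e^{-1/(8\omega^2)}.\tag{16}$$

*Proof of Theorem 2.* Let $\kappa$ be a large absolute power of $2$, fixed below, and let $n\to\infty$ through powers of $4$. Set
$$\rho=\Big\lfloor\frac{\Lambda}{2\kappa^2\tau^2}\Big\rfloor\ge2,\quad p=\rho\kappa^2n,\quad m=(1+\kappa^2)n,\quad S=\Big\lfloor\frac n{\tau^2}\Big\rfloor,\quad\theta=\frac1{\rho\kappa^2\tau^2}.$$
For $n$ a power of $4$, the space $\mathbb R^n$ has $n/2+1$ orthonormal bases such that vectors from different bases have inner product $\pm n^{-1/2}$ [14]. Let $\mathbf A$ be a union of $\rho\kappa^2$ such bases of $\mathbb R^n$, and $\mathbf A'$ a union of $\rho$ such bases of $\mathbb R^{\kappa^2n}$. By Hoeffding's inequality and a union bound, the signs of the columns of $\mathbf A'$ can be chosen so that
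$$\max_k\Big|\sum_{j\ne k}\langle\mathbf a_k,\mathbf a_j\rangle\langle\mathbf a'_k,\mathbf a'_j\rangle\Big|\to0.$$
Put $\mathbf d_k=(\mathbf a_k,\mathbf a'_k)/\sqrt2$. Then $\mu\le n^{-1/2}$ and $B\le p/n$, and the listed properties hold for large $n$.

Let $F'=\mathbb E\max_{|\mathcal I|=S}\|(\mathbf A'_{\mathcal I})^T\mathbf A'\mathbf x\|_1$. Lemma 3, applied to $\mathbf D$ and to $\mathbf A'$, gives $F(\mathbf D)/S\to v(\omega)$ and $F'/S\to v(\omega')$, where
$$\omega^2=\frac\theta4(\rho\kappa^2+\rho-2)\ge\frac1{4\tau^2},\qquad\omega'^2=\theta(\rho-1)\le\frac1{\kappa^2\tau^2}.$$

Let $\boldsymbol\Psi$ be a local maximum and $\varepsilon=d(\mathbf D,\boldsymbol\Psi)$. Let $\mathbf s(\mathbf y)\in\{0,\pm1\}^p$ record the positions and signs of its $S$ largest responses, and put $\mathbf g_k=\mathbb E[s_k\mathbf y]$. The linear function $\widetilde{\boldsymbol\Psi}\mapsto\sum_k\langle\widetilde{\boldsymbol\psi}_k,\mathbf g_k\rangle$ lies below $F$ and agrees with it at $\boldsymbol\Psi$, so it too has a local maximum there. Hence $\mathbf g_k=\lambda_k\boldsymbol\psi_k$, with $\lambda_k\ge0$ and $\sum_k\lambda_k=F(\boldsymbol\Psi)$.

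The vector $\mathbf z_k=(\mathbf 0,\sqrt2\,\mathbf a'_k)$ satisfies $\langle\mathbf z_k,\mathbf d_k\rangle=1$ and $\langle\mathbf z_k,\mathbf y\rangle=\langle\mathbf a'_k,\mathbf A'\mathbf x\rangle$. Consequently,
$$(1-\sqrt2\,\varepsilon)F(\boldsymbol\Psi)\le\sum_k\langle\mathbf z_k,\mathbf g_k\rangle\le F'.$$
With $F_{\max}=\max_{\mathcal D}F$, the triangle inequality gives $F(\boldsymbol\Psi)\ge F(\mathbf D)-\varepsilon F_{\max}$. Therefore
$$\varepsilon\ge\frac{F(\mathbf D)-F'}{3F_{\max}}.\tag{17}$$

Put $w=\tau^{-1}\sqrt{\log(1/\theta)}$. By (15), there is an absolute $w_0\ge1$ such that $v(\omega)-v(\omega')\gtrsim w$ whenever $w\ge w_0$, for all sufficiently large $\kappa$.

*Case $w\ge w_0$.* For a unit vector $\mathbf z$, put $\alpha_j=\langle\mathbf z,\mathbf d_j\rangle$ and $Q=\sum_j\alpha_j^4$. Then
$$Q^2\le\Big\|\sum_j\alpha_j^3\mathbf d_j\Big\|_2^2\le\sum_j\alpha_j^6+\mu\Big(\sum_j|\alpha_j|^3\Big)^2\le(1+\mu B)Q,$$
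so $Q\le2$ for large $n$. Take $a=\tau^2w\le\log(1/\theta)$. Maclaurin's inequality for elementary symmetric means and $S/p\le\theta$ give
$$\mathbb Ee^{a\langle\mathbf z,\mathbf y\rangle}\le\Big(\frac1p\sum_j\cosh(a\alpha_j)\Big)^S\le\exp\Big(\frac{\theta a^2B}2+\theta Qe^a\Big)\le e^2\theta^{-1/2}.$$
By Jensen's inequality, $F_{\max}/S\le a^{-1}\log(2e^2\theta^{-1/2}p/S)\lesssim w$. Thus (17) gives $\varepsilon\gtrsim1$ for large $n$. For large $C'$, this case includes all $\tau^2\le(\log\Lambda)/C'$.

*Case $w<w_0$.* Here $B\le1/\theta\le e^{w_0^2\tau^2}$, and $F_{\max}\le S\sqrt B$ by the Cauchy–Schwarz inequality. By (16),
$$v(\omega)-v(\omega')\ge\mathbb P\{|\zeta|>4\tau\}-e^{(w_0^2-\kappa^2/8)\tau^2}\ge\tfrac12\mathbb P\{|\zeta|>4\tau\}$$
once $\kappa$ is a large enough absolute constant. Now (17) gives $\varepsilon\ge e^{-C'\tau^2}$ for large $n$. □

Finally, exact recovery can fail under the hypotheses of [8].

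**Proposition 1.** *Let $m=4^n$, and let $\mathbf H$ be the $n$-th Kronecker power of the $4\times4$ matrix $\mathbf 1\mathbf 1^T-2\mathbf I$. Let $\mathbf D=[\mathbf I,\ m^{-1/2}\mathbf H]$, $\sigma=0$, and let $\mathbf c$ be flat with $\sqrt m\le S\le m$. Then $\mathbf D$ is not a local maximum of $F$.*

*Proof.* The matrix $\mathbf H$ is Hadamard, and the signal $\mathbf y_0=S^{-1/2}\sum_{i\le S}H_{i1}\mathbf e_i$ has positive probability. Its responses to the first $S$ atoms have modulus $S^{-1/2}$. Its response to the first Hadamard atom is $\sqrt{S/m}\ge S^{-1/2}$. By Parseval's identity, fewer than $S$ responses exceed $S^{-1/2}$ in modulus. Hence $T_1(\mathbf y_0)=S^{-1/2}=|\langle\mathbf e_1,\mathbf y_0\rangle|$.

Let $W(\boldsymbol\psi)=\mathbb E(|\langle\boldsymbol\psi,\mathbf y\rangle|-T_1)_+$. Each signal contributes a convex function of $\boldsymbol\psi$, so for $0<a<1$,
$$W(\mathbf e_1+a\mathbf e_2)+W(\mathbf e_1-a\mathbf e_2)-2W(\mathbf e_1)\ge aS^{-1/2}\,\mathbb P\{\mathbf y=\mathbf y_0\}.$$
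Normalizing $\mathbf e_1\pm a\mathbf e_2$ changes $W$ by $\mathcal O(a^2)$. By (9), one of these two perturbations of the first atom increases $F$ for every small $a$. □

In this example $\mu=m^{-1/2}$, and all row and column sums of $\mathbf H$ equal $\sqrt m$. Thus $\nu=1/(p-1)\le\mu\sqrt{(\log p)/p}$, and all hypotheses of [8, Theorem 1] hold for $\sqrt m\le S<m/(676\log p)$. The argument in [8] sets aside the rare signals on which thresholding fails, but these signals still contribute to $F$.

## IV. Discussion and Conclusion

To compare Theorem 1 with [8], suppose that $p>m$ and $\beta\ge\mu$. The Welch bound [15] gives $\mu\ge1/p$, so $L\le p$. Up to the value of the constant, the decay condition of [8] therefore implies (5), and the radius (6) is at least as large as the one stated there.

The gain is clearest for noiseless signals with flat coefficients. If $\mu=\mathcal O(m^{-1/2})$ and $B=\mathcal O(p/m)$, then Theorem 1 applies whenever $S\log(p/S)$ is below a small multiple of $m$, and the error is $e^{-\Omega(m/S)}$. By Theorem 2, this error is attained, and identification can fail once $S\log(p/S)$ exceeds a large multiple of $m$. For $p=\mathcal O(m)$, we obtain sparsity proportional to $m$ in a neighborhood of constant radius, whereas [6]–[8] require $S=\mathcal O(m/\log p)$.

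Normalized Gaussian dictionaries with $p=\mathcal O(m)$ are also covered. Their coherence is of order $\sqrt{(\log p)/m}$, which limits the condition of [8] to $S=\mathcal O(m/\log^2p)$. Bernstein's inequality and a union bound over supports give $\mu_{\mathbf c}^2=\mathcal O(\log(p/S)/m)$ with high probability. Since also $B=\mathcal O(1)$, Theorem 1 again allows linear sparsity.

The constants have not been optimized, and Theorem 2 is a worst-case statement, so particular dictionaries may do better. Finite samples and the more general noise and coefficient distributions of [6] are not treated here.

## Appendix

The proofs of Lemmas 2 and 3 use a variance bound that scales with the number of large $|N_k|$.

**Lemma 4.** *Assume $c_1,B\le L$, $\sigma\le1$ and $4L\mu\le s\le1$, and let $u\in\mathbb R$. Let $\chi_1,\dots,\chi_p:\mathbb R\to[0,1]$ be $C^2$ functions with $|\chi_i'|\le s^{-1}$ and $|\chi_i''|\le s^{-2}$, such that $\chi_i(z)=0$ whenever $|z|\le u+s$. Then $\Phi=\sum_k\chi_{\pi(k)}(q_kN_k)$ satisfies $\operatorname{Var}\Phi\lesssim L^6s^{-4}M(u)$.*

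*Proof.* Let $\Delta_j$ denote the change caused by flipping $q_j$, and $\Delta_{ij}$ the change caused by exchanging $\pi(i)$ and $\pi(j)$. The random transposition walk, which applies each transposition with probability $2/p^2$, has spectral gap $2/p$ [13]. Together with tensorization of variance and the Gaussian Poincaré inequality [16, Ch. 3], this gives
$$\operatorname{Var}\Phi\le\frac14\sum_j\mathbb E(\Delta_j\Phi)^2+\frac1{2p}\sum_{i<j}\mathbb E(\Delta_{ij}\Phi)^2+\sigma^2\,\mathbb E\|\nabla_{\mathbf n}\Phi\|_2^2.\tag{18}$$

Put $b_k=1\{|N_k|>u\}$ and $h_k=q_k\chi_{\pi(k)}'(q_kN_k)$, so that $|h_k|\le b_k/s$. A flip or exchange involves a set $\mathcal K$ of at most two coordinates, and changes $x_j$ by at most $2L$ for each $j\in\mathcal K$. Hence $|\Delta N_k|\le2L\sum_{j\in\mathcal K}|G_{kj}|\le s$.

If $b_k=0$, the $k$-th summand of $\Phi$ vanishes before and after the move. For $k\notin\mathcal K$, Taylor's theorem shows that its change differs from $h_k\Delta N_k$ by at most $b_k(\Delta N_k)^2/(2s^2)$. For $k\in\mathcal K$, this difference is at most $2b_k$. Summing over $k$ gives $|\Delta\Phi|\le\sum_{j\in\mathcal K}f_j$, where
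$$f_j=2b_j+2L|(\mathbf G\mathbf h)_j|+4L^2s^{-2}\big((\mathbf G\odot\mathbf G)\mathbf b\big)_j.$$
We have $\|\mathbf G\|_2\le B$. Also $\|\mathbf G\odot\mathbf G\|_2\le B$, because this symmetric nonnegative matrix has row sums at most $B$. Therefore $\|\mathbf f\|_2\le8L^3s^{-2}\|\mathbf b\|_2$. Finally, $\|\nabla_{\mathbf n}\Phi\|_2^2=\|\mathbf D\mathbf h\|_2^2\le Ls^{-2}\|\mathbf b\|_2^2$ and $\mathbb E\|\mathbf b\|_2^2=M(u)$. Substitution in (18) completes the proof. □

*Proof of Lemma 1.* We use Kahane's stopping argument [12]. Condition on $\pi$, and first suppose $\sigma=0$. Then $N_k=\sum_ia_iq_i$ with $\sum_ia_i^2\le\tau^{-2}$. Stop at the first $j$ for which $|\sum_{i\le j}a_iq_i|>u$. By Lévy's maximal inequality, stopping occurs with probability at most $2\mathbb P\{|N_k|>u\}$.

If stopping occurs at $j$ and $|N_k|>u+s$, then $|\sum_{i\ge j}a_iq_i|>s$. This modulus depends only on the products $q_jq_i$ with $i>j$, so it is independent of $q_1,\dots,q_j$. By Hoeffding's inequality, it exceeds $s$ with probability at most $2e^{-s^2\tau^2/2}$. Hence
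$$\mathbb P\{|N_k|>u+s\}\le4e^{-s^2\tau^2/2}\,\mathbb P\{|N_k|>u\}.$$
If $\sigma>0$, approximate the Gaussian term in law by Rademacher sums of the same variance. The inequality passes to the limit because the limiting law is continuous. Now average over $\pi$ and sum over $k$. □

*Proof of Lemma 2.* Let $u_i=(1+2^{-i})/16$ and $M_i=M(u_i)$ for $i\ge0$. Since $1<M_0\le M_i\le p$, there is a first $i$ with $M_{i+1}\le M_i^{3/2}$. For this index, $M_i\ge M_0^{(3/2)^i}\ge M_0^{1+i/2}$. Put $s=(u_i-u_{i+1})/10=2^{-i}/320$. From $p\ge M_0\ge\eta^{-10}$ and (10),
$$s\ge M_i^{-1/100}\ge p^{-1/100}\ge4L\mu.$$
Choose a $C^2$ function $\chi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,u_{i+1}+s]$, equals $1$ on $[u_i-s,\infty)$, and has $|\chi'|\le s^{-1}$ and $|\chi''|\le s^{-2}$. Then
$$\Phi=\sum_k1\{\pi(k)\in\mathcal J\}\,\chi(\varsigma q_kN_k)\le U.$$

Fix $k$ and a rank $j$. Exchanging the ranks of atoms $k$ and $\pi^{-1}(j)$ maps the uniform law of $\pi$ to its law given $\pi(k)=j$, and changes $N_k$ by at most $s$. Hence
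$$\mathbb P\{|N_k|\ge u_i-s\mid\pi(k)=j\}\ge\mathbb P\{|N_k|>u_i\}.$$
Since $q_k$ is independent of $(\pi,N_k)$, it follows that $\mathbb E\Phi\ge\eta M_i/2$.

Lemma 4 with $u=u_{i+1}$ gives $\operatorname{Var}\Phi\lesssim L^6s^{-4}M_{i+1}\le L^6M_i^{1.54}$. By Chebyshev's inequality,
$$\mathbb P\{U\le\eta M_0/4\}\le\mathbb P\{\Phi\le\eta M_i/4\}\lesssim L^6\eta^{-2}M_i^{-0.46}\le L^6\eta^{2.6}.$$
For large $C$, this probability is at most $\eta$. □

*Proof of Lemma 3.* Given $\pi$, the variable $N_k$ is a Rademacher sum that is independent of $q_k$, has coefficients at most $\mu$, and has variance $\sum_jG_{kj}^2x_j^2$. The indicators $x_j^2$ are negatively correlated. So this conditional variance has mean tending to $\omega^2$ and variance at most $\sum_jG_{kj}^4\le\mu^2B\to0$. By Lindeberg's theorem, $x_k+N_k$ converges in law to $\xi+\omega\zeta$, uniformly in $k$.

Let $\varphi:\mathbb R\to[0,1]$ be even and smooth with bounded derivatives. Apply Lemma 4 with $\chi_i(z)=\varphi(c_i+z)$, a small fixed $s$, and $u=-2$, which makes the vanishing condition empty. It shows that $p^{-1}\sum_k\varphi(x_k+N_k)$ has variance $\mathcal O(1/p)$. The empirical law of the $|x_k+N_k|$ therefore converges weakly, in probability, to the law of $|\xi+\omega\zeta|$. Its second moment has bounded expectation, so the quantile functions converge in expected $L^1$ norm. This gives $F(\mathbf D)/S\to v(\omega)$.

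For (15), note that $|\xi+\omega\zeta|$ stochastically dominates $\omega|\zeta|$ and is at most $1+\omega|\zeta|$. The upper $\theta$-fraction of $|\zeta|$ has mean of order $\sqrt{\log(1/\theta)}$.

For the lower bound in (16), put $P=\mathbb P\{\omega|\zeta|>2\}$. Select mass $\theta P$ from the event $\{\xi=0,\ \omega|\zeta|>2\}$, which is possible because $\theta\le1-\theta$. Add an independent fraction $1-P$ of the event $\{\xi\ne0\}$. The total mass is $\theta$, so $v(\omega)\ge2P+(1-P)$. For the upper bound, apply (12) with $t=1/2$ to $\xi+\omega\zeta$:
$$v(\omega)\le\tfrac12+\theta^{-1}\mathbb E\big(|\xi+\omega\zeta|-\tfrac12\big)_+\le1+2\theta^{-1}\mathbb E\big(\omega|\zeta|-\tfrac12\big)_+\le1+4\omega^2\theta^{-1}e^{-1/(8\omega^2)}.\qquad\square$$

## References

[1] J. Sun, Q. Qu, and J. Wright, "Complete dictionary recovery over the sphere I: Overview and the geometric picture," *IEEE Transactions on Information Theory*, vol. 63, 2017.

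[2] S. Wu and B. Yu, "Local identifiability of $\ell_1$-minimization dictionary learning: A sufficient and almost necessary condition," *Journal of Machine Learning Research*, vol. 18, 2018.

[3] B. Barak, J. A. Kelner, and D. Steurer, "Dictionary learning and tensor decomposition via the sum-of-squares method," in *Proc. ACM Symposium on Theory of Computing*, 2015.

[4] Q. Qu, Y. Zhai, X. Li, Y. Zhang, and Z. Zhu, "Analysis of the optimization landscapes for overcomplete representation learning," arXiv:1912.02427, 2019.

[5] A. Novikov and S. White, "Dictionary learning for the almost-linear sparsity regime," arXiv:2210.10855, 2022.

[6] K. Schnass, "Local identification of overcomplete dictionaries," *Journal of Machine Learning Research*, vol. 16, pp. 1211–1242, 2015.

[7] K. Schnass, "Convergence radius and sample complexity of ITKM algorithms for dictionary learning," arXiv:1503.07027, 2015.

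[8] Z. Shakeri and W. U. Bajwa, "Revisiting maximal response-based local identification of overcomplete dictionaries," in *Proc. IEEE Sensor Array and Multichannel Signal Processing Workshop*, 2016.

[9] M. C. Pali and K. Schnass, "Dictionary learning – from local towards global and adaptive," arXiv:1804.07101, 2018.

[10] S. Ruetz and K. Schnass, "Convergence of alternating minimisation algorithms for dictionary learning," arXiv:2304.01768, 2023.

[11] W. Ogryczak and A. Tamir, "Minimizing the sum of the $k$ largest functions in linear time," *Information Processing Letters*, vol. 85, pp. 117–122, 2003.

[12] J.-P. Kahane, *Some Random Series of Functions*, 2nd ed. Cambridge University Press, 1985.

[13] P. Diaconis and M. Shahshahani, "Generating a random permutation with random transpositions," *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, vol. 57, pp. 159–179, 1981.

[14] A. R. Calderbank, P. J. Cameron, W. M. Kantor, and J. J. Seidel, "$\mathbb Z_4$-Kerdock codes, orthogonal spreads, and extremal Euclidean line-sets," *Proceedings of the London Mathematical Society*, vol. 75, pp. 436–480, 1997.

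[15] L. R. Welch, "Lower bounds on the maximum cross correlation of signals," *IEEE Transactions on Information Theory*, vol. 20, pp. 397–399, 1974.

[16] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.
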